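# The Benefits of Having Little to Lose: Separating Small-Return from Small-Loss Regret in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order guarantees in reinforcement learning (RL) come in two forms. Small-loss bounds improve when the optimal cost is small, and small-return bounds improve when the optimal reward is small. The former are considered harder to prove. We show that the difference is information-theoretic. Under low Bellman rank and realizability alone, we give an algorithm with small-return regret $\tilde O(\sqrt{KV^\star})$ over $K$ episodes. The same assumptions give small-loss PAC bounds. They do not give small-loss regret: every learner suffers $\Omega(\sqrt K)$ regret on instances with Bellman rank one, two actions and zero optimal cost. We also determine the minimax regret under the V-type $\ell_1$ distributional eluder dimension of Wang et al. (2023). It is of order $K^{2/3}(V^\star)^{1/3}+\sqrt K$ for costs and $(KV^\star)^{2/3}$ for rewards.

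## 1 Introduction

When some policy almost never fails, one hopes to find it without failing often. A small-loss regret bound, of order $\sqrt{KV^\star}+1$ for optimal cost $V^\star$, expresses this hope. A small-return bound has the same form, with $V^\star$ the optimal reward.

Wang, Zhou, Wu, Kallus and Sun (2023) proved both kinds of bound for distributional RL, and remarked that small-loss bounds tend to be the more difficult. Their online results nevertheless treat the two alike. Under a Q-type eluder condition they bound the regret in both settings. Under a V-type condition, the kind that underlies Bellman rank (Jiang et al., 2017), they explore with uniform actions and obtain only PAC bounds.

Their warm-up suggests that this restriction is temporary. Contextual bandits have Bellman rank one, and there a better action distribution does give small-loss regret. This leads to our question: *is small-loss regret merely harder to prove than small-return regret, or can it be unattainable when small-return regret is attainable?*

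We show that it can be unattainable, and that this happens in the V-type setting. The table gives the rates for $V^\star\le 1/4$, with $KV^\star\ge2$ in the first row. It omits polynomial factors in the dimension, horizon, number of actions, log class size and $\log K$. All four regret entries have matching upper and lower bounds.

| | PAC error, low Bellman rank | Regret, low Bellman rank | Regret, V-type setting of Wang et al. |
|---|---|---|---|
| Small return | $\sqrt{V^\star/K}$ | $\sqrt{KV^\star}$ | $(KV^\star)^{2/3}$ |
| Small loss | $\sqrt{V^\star/K}+1/K$ | $\sqrt K$ | $K^{2/3}(V^\star)^{1/3}+\sqrt K$ |

The reason for the asymmetry is that an error of size $\epsilon$ can hide behind rarely chosen actions. Exposing it takes about $1/\epsilon$ wasted episodes. A wasted episode forfeits at most $V^\star$ when we maximize reward, but it can cost $1$ when we minimize cost.

We make three main contributions.

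1. We rule out small-loss regret at Bellman rank one (Section 5), although small-loss PAC bounds hold there (Section 4).
2. We prove a small-return regret bound under low Bellman rank, without completeness or a distribution class (Section 6). To our knowledge it is the first such bound. At rank one and logarithmic horizon it is optimal up to logarithms.
3. We find the minimax regret under the V-type assumptions of Wang et al. Their PAC bound has no regret counterpart of the same rate (Section 7).

## 2 Related Works

**First-order bounds in bandits.** EXP4 has small-return regret (Auer et al., 2002). Small-loss regret for contextual bandits was posed by Agarwal et al. (2017) and obtained by Allen-Zhu et al. (2018) and Foster and Krishnamurthy (2021). Our lower bound shows that this result does not extend to other problems of Bellman rank one.

**First-order bounds in RL.** Known results include small-loss regret in tabular MDPs (Lee et al., 2020a) and small-return regret in linear MDPs (Wagenmaker et al., 2022). Wang et al. (2024) strengthen the distributional bounds to second order, again with only a PAC guarantee in the V-type case. Ayoub et al. (2024), Wang, Kallus and Sun (2024) and Bakhtiari et al. (2026) obtain small-loss bounds without learning distributions. These works assume a form of Bellman completeness, and their regret bounds use Q-type dimensions.

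**Regret under low Bellman rank.** OLIVE (Jiang et al., 2017) is a PAC algorithm. The closest work to our upper bound is AVE (Dong et al., 2020), which has worst-case $\sqrt K$ regret. From AVE we take the idea of exploring with a mixture of surviving hypotheses, as in Dudík et al. (2011), and of turning to a new roll-in when that mixture performs badly. We add a mixture weighted by observed returns, and we set variance bounds and exploration rates relative to the optimistic value.

**Lower bounds.** Lee et al. (2020b) rule out typical small-loss bounds for adversarial bandits with weakly observable feedback graphs, where the minimax rate is $K^{2/3}$. Jia et al. (2024) prove limits on variance-dependent regret in contextual bandits, where small-loss regret remains attainable. Our instances use a gadget found there and in Foster et al. (2018): a risky action that pays off in one unknown context.

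## 3 Preliminaries

We consider an episodic MDP with $A\ge2$ actions, horizon $H$ and fixed initial state $x_1$. The payoffs $y_h$ are nonnegative, and $\sum_h y_h\le1$ almost surely. Let $V^\pi=\mathbb E_\pi\sum_hy_h$. In the *loss setting*, $V^\star=\min_\pi V^\pi$. In the *return setting*, $V^\star=\max_\pi V^\pi$. The learner plays policies $\pi^1,\dots,\pi^K$, which may be mixtures, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K|V^{\pi^k}-V^\star|.$$

The learner has a finite class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$ with $f_h:\mathcal X\times\mathcal A\to[0,1]$. We assume *realizability*: $Q^\star\in\mathcal F$. Let $\pi^f$ be greedy for $f$ under a fixed tie-breaking rule, and let $\pi^\star=\pi^{Q^\star}$. Put $V^f_h(x)=f_h(x,\pi^f_h(x))$ and $V^f_{H+1}=0$.

**Bellman rank.** The average Bellman error of $f$ under a roll-in policy $\pi$ is
$$\mathcal E_h(f,\pi)=\mathbb E\big[V^f_h(x_h)-y_h-V^f_{h+1}(x_{h+1})\big],\qquad x_h\sim\pi,\quad a_h=\pi_h^f(x_h).$$
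The Bellman rank is the largest rank of the matrices $\mathcal E_h$. We allow all deterministic Markov roll-ins, whereas Jiang et al. use only greedy ones. Our algorithms need only roll-ins that switch among greedy policies, so the distinction is immaterial when $\mathcal F$ is a product over steps.

Our upper bounds hold under a weaker condition than low rank.

**Definition 3.1 (V-type Bellman eluder dimension; Jin et al., 2021).** Let $d\ge1$ be a known integer bounding the length of every sequence $(\pi_j,f_j)$ for which some $h$ and some $\epsilon\ge1/(5HK)$ satisfy
$$|\mathcal E_h(f_j,\pi_j)|>\epsilon\quad\text{and}\quad\sum_{i<j}\mathcal E_h(f_j,\pi_i)^2\le\epsilon^2\qquad\text{for all }j.$$

Jin et al. show that Bellman rank $r$ permits $d=\tilde O(r)$. Given a failure probability $\delta$, we write
$$\lambda=5\log(10HK/\delta),\qquad \iota=\lambda+5\log|\mathcal F|.$$
A number is *dyadic* if it is an integer power of two. At most $\lambda$ dyadic numbers lie in $[1/K,4]$.

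## 4 Warm up: Small-Loss PAC Bounds from Realizability

Both of our algorithms use OLIVE's elimination step with an added test on second moments. Collect $n$ episodes with $x_h\sim\pi$ and $a_h\sim q(\cdot\mid x_h)$, and define
$$Y^g=\frac{\mathbb 1\{a_h=\pi^g_h(x_h)\}}{q(a_h\mid x_h)}\big(V_h^g(x_h)-y_h-V^g_{h+1}(x_{h+1})\big).$$
The procedure $\mathrm{Filter}(s)$ keeps $g$ only if $\hat{\mathbb E}(Y^g)^2\le3s$ and $|\hat{\mathbb E}Y^g|\le2\sqrt{s\iota/n}$, where $\hat{\mathbb E}$ is the empirical mean.

**Lemma 4.1.** Suppose that $q\ge\mu$, that $4\iota/(\mu^2n)\le s$, and that
$$\mathbb E_\pi\left[\frac{V_h^\star(x_h)}{q(\pi_h^\star(x_h)\mid x_h)}\right]\le s.\tag{1}$$
On the concentration event of Appendix A, $\mathrm{Filter}(s)$ keeps $Q^\star$, and every $g$ that it keeps has $|\mathcal E_h(g,\pi)|\le6\sqrt{s\iota/n}$.

**Theorem 4.2.** In the loss setting, there is an algorithm that uses $K$ episodes and, with probability at least $1-\delta$, returns $\hat\pi$ with
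$$V^{\hat\pi}-V^\star=O\Big(\sqrt{\Gamma_0V^\star/K}+\Gamma_0/K\Big),\qquad\Gamma_0=d^2H^4A\iota\lambda.$$

### 4.1 Proof Sketch

With costs, $\mathbb E_\pi V_h^\star(x_h)\le V^\pi$. Uniform actions therefore satisfy (1) with $s\approx AV^\pi$, which we can estimate. Optimism and Definition 3.1 then bound $V^\pi-V^\star$ by a multiple of $\sqrt{V^\pi/K}+1/K$ for some policy that we tried. Solving for $V^\pi$ gives the theorem. The full proofs are in Appendix A.

## 5 No Small-Loss Regret at Bellman Rank One

### 5.1 The Hard Instances

Fix a power of two $J\ge64$, a base cost $b\in[0,1/2]$ and a probability $\theta\in(0,1]$. Put $N=J(A-1)$, and let $\gamma>0$ solve $J\gamma^2=b+\gamma$. Then
$$\max\{\sqrt{b/J},\,1/J\}\le\gamma\le1/4.$$
The actions are $0,\dots,A-1$, and ties go to the largest action.

For each *key* $z\in[N]$ we define an MDP $M_z$. In its first $\lceil\log_2N\rceil$ steps, the learner walks down a known deterministic tree and selects a leaf $\ell\in[N]$. The last of these steps leads to one of the following final states, where all cost is incurred.

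- With probability $1-\theta$, a *dead state*, which costs $1$.
- With probability $\theta/2$, *door $\ell$*. Action $0$ *tries* the door. Trying door $z$ costs $\mathrm{Bernoulli}(b)$. Every other door-action pair costs $\mathrm{Bernoulli}(b+\gamma)$.
- With probability $\theta/(2J)$ each, one of $J$ *panels*. Action $0$ *passes* and costs $0$. The other actions are *levers*, numbered $1,\dots,N$ across the panels. Lever $z$ costs $0$, and all other levers cost $1$.

In the *jammed* version, a panel state also records $\ell$, and lever $\ell$ costs $1$ whatever the key. In both versions, the transitions do not depend on $z$, and the optimal cost is $1-\theta+\theta b/2$.

**Lemma 5.1.** Suppose $NJ\ge64K\theta$ and $z$ is uniform on $[N]$. In either version, every learner has expected regret at least $\frac1{24}\min\{N,K\theta\gamma\}$.

### 5.2 The Lower Bound

**Theorem 5.2.** Let $A\ge2$ and $m\ge1$ be integers, and let $\theta\in(0,1]$ satisfy $K\theta\ge Am$. There are a class $\mathcal F$ with $\log|\mathcal F|=O(m\log K)$ and a family of MDPs with $H=O(\log K)$ and terminal costs such that:

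1. In every member, the optimal cost is $1-\theta$, the class $\mathcal F$ is realizable and closed under the Bellman optimality operator, and the Bellman rank is one.
2. Every learner has expected regret $\Omega(\sqrt{AmK\theta})$ on some member.

At $\theta=1$ the optimal policy never incurs a cost, yet the regret is $\tilde\Omega(\sqrt{AK\log|\mathcal F|})$. Second-order regret is ruled out as well, because the variance of a policy's cost is then at most its regret.

**On the horizon.** The horizon must grow for this to happen. When $V^\star=0$, let the learner play the plurality action among the surviving hypotheses that agree with the episode's earlier actions. After a costly episode, it deletes those that agreed throughout. This removes at least an $A^{-H}$ fraction and almost surely spares $Q^\star$, so the expected regret is at most $A^H\log|\mathcal F|$. For $A=2$ and $m=\theta=1$, our instances have regret $\Omega(2^H)$. Bellman rank one therefore gives essentially no improvement over this structure-free bound.

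### 5.3 Proof Sketch of Theorem 5.2

Take the jammed version with $b=0$. A hypothesis with the wrong key $g$ errs at door $g$ if the roll-in selects leaf $g$, and at lever $g$ otherwise. The two errors have equal expectation. Thus the average Bellman error does not depend on the roll-in, just as in a contextual bandit.

Finding the key through the levers costs about $N$. Finding it through the doors takes about $NJ/\theta$ episodes. Until it is found, each episode has regret about $\theta/J$. Balancing these quantities gives $\sqrt{AK\theta}$, and independent copies give the factor $\sqrt m$. Appendix B has the details.

## 6 Small-Return Regret under Low Bellman Rank

We now maximize return. Our algorithm, Return-weighted AVE (R-AVE), maintains a set $\mathcal G$ of surviving hypotheses, initially $\mathcal F$. It runs in epochs and stops after $K$ episodes. Each epoch fixes an optimistic value $U$ and measures a policy by its *gap* $\Delta(\pi)=U-V^\pi$.

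Let $\pi\circ_hg$ follow $\pi$ before step $h$ and $\pi^g$ from step $h$ on. The return that $g$ predicts for this policy is
$$W_h(g,\pi)=\mathbb E_\pi\big[y_1+\dots+y_{h-1}+V^g_h(x_h)\big].$$

**Subroutine $\mathrm{Test}(\pi,\eta)$.** Go through the dyadic $\epsilon\in[\eta,U]$ in decreasing order. At each level, run $\pi$ for $\lceil4U\lambda/\epsilon^2\rceil$ episodes. If the average return is at most $U-2\epsilon$, stop and *report* $\epsilon$. If no level reports, *pass*.

**Algorithm 1 (one epoch of R-AVE).** Let $\Gamma=d^2H^3A\iota\lambda^3$.

1. **Optimism.** Choose $f\in\mathcal G$ maximizing $V_1^f(x_1)$, and call this value $U$. Set $\pi=\pi^f$ and $h_0=1$. Let $\eta_0$ be the smallest dyadic number at least $\sqrt{\Gamma U/K}+\Gamma/K$. If $\mathrm{Test}(\pi,\eta_0)$ passes, play $\pi$ in all remaining episodes. Otherwise let $\epsilon$ be the reported level.

2. **Locate.** Set $n=\lceil40000\,dH^2AU\iota/\epsilon^2\rceil$ and $\rho=\epsilon/(2U)$. Run $\pi$ for $n$ episodes. For each $t\le H+1$ and $g\in\mathcal F$, let $\hat W_t(g)$ be the minimum of $U$ and the empirical estimate of $W_t(g,\pi)$. Choose $h\in\{h_0,\dots,H\}$ maximizing $\hat W_h(f)-\hat W_{h+1}(f)$. Delete from $\mathcal G$ every $g$ with $\hat W_h(g)<U-7\epsilon$.

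3. **Design.** For a distribution $p$ on $\mathcal G$, write
$$q_p(a\mid x)=\rho/A+(1-\rho)\,p\{g:\pi_h^g(x)=a\}.$$
Run $\pi$ for $n$ more episodes. In the $i$-th, let $x^i$ be the state at step $h$, and let $R^i$ be the return from step $h$ on. Starting from uniform $p_1$, set
$$w_i(g)=\frac{R^i}{q_{p_i}(\pi^g_h(x^i)\mid x^i)},\qquad p_{i+1}(g)\propto p_i(g)\Big(1+\frac\rho Aw_i(g)\Big).$$
Let $p=\frac1n\sum_{i=1}^np_i$.

4. **Screen.** For each dyadic $\eta\in[16\epsilon,U]$, draw $\lceil\lambda\eta/\epsilon\rceil$ independent hypotheses $g\sim p$ and run $\mathrm{Test}(\pi\circ_hg,\eta)$ on each. As soon as one reports a level $\epsilon'$, replace $(\pi,f,h_0,\epsilon)$ by $(\pi\circ_hg,g,h,\epsilon')$ and return to Step 2.

5. **Eliminate.** For $n$ episodes, draw $g\sim p$ and run $\pi\circ_hg$, replacing the action at step $h$ by a uniform one with probability $\rho$. Apply $\mathrm{Filter}(41AU)$ to $\mathcal G$ with $q=q_p$, and end the epoch.

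**Theorem 6.1.** In the return setting, with probability at least $1-\delta$, R-AVE has
$$\mathrm{Regret}(K)=O\big(\sqrt{\Gamma KV^\star}\big)=\tilde O\Big(d\sqrt{H^3AKV^\star\log|\mathcal F|}\Big).$$

The algorithm does not know $V^\star$. Applied to the rewards $(1-y_h)/H$, it also gives the $\sqrt K$ upper bound for costs in our table.

For terminal payoffs, optimal cost $1-\theta$ is the same as optimal return $\theta$. Theorems 5.2 and 6.1 thus show that, at rank one and logarithmic horizon, the minimax regret is
$$\tilde\Theta\big(\sqrt{AK\theta\log|\mathcal F|}\big)$$
throughout the range of Theorem 5.2. In contextual bandits the leading term vanishes at both $\theta=0$ and $\theta=1$. Here it vanishes only at $\theta=0$.

**Computational complexity.** Like OLIVE, R-AVE enumerates $\mathcal F$. The guarantee is statistical.

### 6.1 Proof Sketch of Theorem 6.1

Suppose $\pi$ has gap about $\epsilon$. Step 3 makes (1) hold with $V_h^\pi$ in place of $V_h^\star$ and with $s=O(AU)$. The difference $V_h^\star-V_h^\pi$ has mean $O(\epsilon)$, so uniform exploration at rate $\rho\approx\epsilon/U$ covers it. This exploration costs only $\rho V^\star\le\epsilon$ per episode. With costs, it could cost $\rho$.

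Step 4 either certifies that the exploring mixture has gap $\tilde O(\epsilon)$, or finds a policy with a much larger gap, which is cheaper to work with. Each epoch therefore has regret proportional to $U/\epsilon$, and Definition 3.1 bounds the number of epochs. See Appendix C for the full proof.

## 7 Minimax Regret under the $\ell_1$ Distributional Eluder Dimension

We return to the setting of Wang et al. (2023). Now each $f_h(x,a)$ is a distribution for the payoff-to-go. The distributional backup $\mathcal T_h^{\pi,D}f_{h+1}(x,a)$ is the law of $y_h+Z$, where $Z\sim f_{h+1}(x_{h+1},\pi_{h+1}(x_{h+1}))$. The backup $\mathcal T_h^{\star,D}$ uses the action that is greedy for the means.

*Distributional completeness* requires $\mathcal T_h^{\pi,D}f_{h+1}\in\mathcal F_h$ for all $f$, $h$ and $\pi$. Since $\mathcal F$ is finite, we take $\pi$ to range over all deterministic Markov policies. With the triangular discrimination $D_\triangle(p\Vert q)=\int(p-q)^2/(p+q)$, put
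$$\psi_h(f,\pi)=\mathbb E_{x_h\sim\pi,\ a\sim\mathrm{Unif}(\mathcal A)}\,D_\triangle\big(f_h(x_h,a)\,\Vert\,\mathcal T_h^{\star,D}f_{h+1}(x_h,a)\big).$$
The dimension $\mathrm{DE}_{1,v}$ is the length of the longest sequence with $\psi_h(f_j,\pi_j)>\epsilon\ge\sum_{i<j}\psi_h(f_j,\pi_i)$ for all $j$, for some $h$ and $\epsilon\ge1/K$.

We use the following result of Wang et al. (their Section 5.2 and their appendix on small returns). Under distributional completeness, O-DISCO with uniform action exploration uses $n\le K$ episodes and, with probability at least $1-\delta$, returns $\bar\pi$ with
$$|V^{\bar\pi}-V^\star|\le\sqrt{\Lambda V^\star/n}+\Lambda/n,\qquad\Lambda=\tilde O\big(H^3A\,\mathrm{DE}_{1,v}\log(|\mathcal F|/\delta)\big).\tag{2}$$

**Theorem 7.1.** Let $K\ge2$ and $v\in[0,1/4]$, with $Kv\ge1$ in the return setting. Under distributional completeness, a learner who knows that $V^\star\le v$ can attain expected regret
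$$O\big(\Lambda^{1/3}K^{2/3}v^{1/3}+\sqrt{\Lambda K}\big)\ \text{ for losses},\qquad O\big(\Lambda^{1/3}(Kv)^{2/3}\big)\ \text{ for returns}.$$
Conversely, there are distributionally complete families with $V^\star=v$, $A=2$, $\mathrm{DE}_{1,v}\le2$ and $H,\log|\mathcal F|=O(\log K)$ on which every learner has worst-case expected regret
$$\Omega\big(K^{2/3}v^{1/3}+\sqrt K\big)\ \text{ for losses},\qquad\Omega\big((Kv)^{2/3}\big)\ \text{ for returns}.$$

The upper bounds come from running O-DISCO and then committing to its output, so that strategy is optimal in $K$ and $v$. At zero loss, O-DISCO has PAC error $\tilde O(1/K)$ on the same family on which every learner has regret $\Omega(\sqrt K)$. The proof is in Appendix D.

## 8 Conclusion

Low Bellman rank gives first-order PAC bounds for both objectives and first-order regret for returns, but it does not give small-loss regret. This is a statement about the general structural conditions. Our hard instances are not low-rank MDPs, and the additional structure of such models can help. We have not determined the optimal dependence on $d$ and $H$ in Theorem 6.1.

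# Appendices

## A Proofs for the Warm-up

### A.1 The Concentration Event

Both algorithms collect batches of episodes that are i.i.d. given the past. Consider a batch of size $n$ and a statistic $|Y|\le B$ fixed before it. By Bernstein's inequality, except with probability $2e^{-\iota/5}$,
$$|\hat{\mathbb E}Y-\mathbb EY|\le\sqrt{\mathbb EY^2\,\iota/n}+B\iota/n,\tag{3}$$
and, if $Y\ge0$,
$$\hat{\mathbb E}Y\le2\mathbb EY+B\iota/n,\qquad\mathbb EY\le2\hat{\mathbb E}Y+B\iota/n.\tag{4}$$
For adapted $Y_i\in[0,B]$, the multiplicative Azuma inequality gives, except with probability $e^{-\iota/5}$,
$$\sum_i\mathbb E_{i-1}Y_i\le2\sum_iY_i+B\iota.\tag{5}$$

At most $K$ batches start, and for the analysis we complete the last one. Each uses at most $4H|\mathcal F|$ statistics. A batch of Test uses only one, so there we replace $\iota$ by $\lambda$. The total failure probability is at most $0.8\delta$.

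We also require the following for each screening level $\eta$: if $p\{g:\Delta(\pi\circ_hg)>3\eta\}>\epsilon/\eta$, then some draw lies in this set. There are at most $K$ such requirements, and each fails with probability at most $e^{-\lambda}$. The whole event thus has probability at least $1-\delta$. We work on it in Appendices A and C.

### A.2 Proof of Lemma 4.1

We have $\mathbb EY^g=\mathcal E_h(g,\pi)$ and $|Y^g|\le B:=2/\mu$, where $B^2\iota/n\le s$.

Given $x_h$ and the action $\pi_h^\star(x_h)$, the variable $y_h+V^\star_{h+1}(x_{h+1})$ lies in $[0,1]$ and has mean $V_h^\star(x_h)$. Its variance is at most this mean. By (1), $Y^{Q^\star}$ has mean zero and second moment at most $s$. Applying (4) to its square and (3) to the variable itself shows that $Q^\star$ is kept.

If $g$ is kept, then (4) gives $\mathbb E(Y^g)^2\le7s$. By (3),
$$|\mathbb EY^g|\le(2+\sqrt7+1)\sqrt{s\iota/n}\le6\sqrt{s\iota/n}.\qquad\blacksquare$$

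### A.3 Proof of Theorem 4.2

Use $T=\lfloor dH\lambda\rfloor+1$ rounds, with $n=\lfloor K/(T(H+1))\rfloor$. We may assume $n\ge4A\iota$, since the bound is otherwise trivial.

In round $t$, choose a survivor $f_t$ minimizing $V_1^f(x_1)$. Run $\pi_t=\pi^{f_t}$ for $n$ episodes, and let $\hat V_t$ be the average cost. Let $u_t\in[1/K,4]$ be the smallest dyadic number at least $2\hat V_t+4A\iota/n$. For each $h$, apply $\mathrm{Filter}(Au_t)$ with roll-in $\pi_t$ and uniform $q$. At the end, output the $\pi_t$ with the smallest $\hat V_t$.

By (4),
$$\mathbb E_{\pi_t}V^\star_h(x_h)\le V^{\pi_t}\le u_t\le8V^{\pi_t}+10A\iota/n.$$
So Lemma 4.1 applies. The hypothesis $Q^\star$ survives, and all later survivors have $|\mathcal E_h(g,\pi_t)|\le\phi_t:=6\sqrt{Au_t\iota/n}$.

By Definition 3.1, for each $h$ and each value of $u_t$, at most $d$ rounds have $|\mathcal E_h(f_t,\pi_t)|>\sqrt d\,\phi_t$. Hence some round has no such $h$. In that round, optimism and telescoping give
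$$V^{\pi_t}-V^\star\le-\sum_h\mathcal E_h(f_t,\pi_t)\le6\xi\sqrt{8V^{\pi_t}+10\xi^2},\qquad\xi:=H\sqrt{dA\iota/n}.$$
Thus $\sqrt{V^{\pi_t}}\le\sqrt{V^\star}+O(\xi)$.

Inequality (3) implies $|\hat V_j^{1/2}-(V^{\pi_j})^{1/2}|\le2\sqrt{\iota/n}$ in every round $j$. So the output also satisfies $\sqrt{V^{\hat\pi}}\le\sqrt{V^\star}+O(\xi)$. Squaring and using $\xi^2=O(\Gamma_0/K)$ finishes the proof. $\blacksquare$

## B Proofs for the Lower Bound

### B.1 Proof of Lemma 5.1

In $M_z$, the expected regret is at least the expectation of
$$\mathcal R=\tfrac{\theta\gamma}2\,\#\{\text{episodes with }\ell\ne z\}+\#\{\text{pulls of levers other than }z\}.$$
Let $\tau$ be the episode of the $(N/8)$-th lever pull, or $K$ if there is no such episode. Let $E_z$ be the event that, through episode $\tau$:

- lever $z$ is never pulled;
- leaf $z$ is selected at most $K/2$ times;
- door $z$ is tried at most $J/32$ times.

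On $E_z$, either $N/8$ wrong levers are pulled or at least $K/2$ episodes select a wrong leaf. Hence $\mathcal R\ge\min\{N/8,K\theta\gamma/4\}$ on $E_z$.

Let $M_0$ be the MDP without a key, in which all doors cost $\mathrm{Bernoulli}(b+\gamma)$ and all levers cost $1$. Under $M_0$, with an independent uniform $z$, the three conditions fail with probabilities at most
$$\frac18,\qquad\frac1N\le\frac1{64},\qquad\frac{K\theta/2}{N\cdot J/32}\le\frac14.$$

To compare $M_z$ with $M_0$, draw the costs of the first $J/32$ tries of door $z$ in advance. In both MDPs, the indicator of $E_z$ is the same function of these costs and the remaining randomness. This holds because a violation of $E_z$ is determined before its cost is seen. Moreover,
$$\mathrm{KL}\big(\mathrm{Bernoulli}(b)\,\Vert\,\mathrm{Bernoulli}(b+\gamma)\big)\le\frac{\gamma^2}{(b+\gamma)(1-b-\gamma)}\le\frac4J.$$
Pinsker's inequality gives $|\mathbb P_z(E_z)-\mathbb P_0(E_z)|\le1/4$. The average of $\mathbb P_z(E_z)$ is therefore at least $1-\frac18-\frac1{64}-\frac14-\frac14>\frac13$. $\blacksquare$

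### B.2 Proof of Theorem 5.2

Let $G=\sqrt{K\theta/(m(A-1))}\ge1$, and choose a power of two $J\in[64G,128G)$. Take $b=0$, so that $\gamma=1/J$. An initial step moves to one of $m$ jammed instances, chosen uniformly and observed by the learner. These copies have parameter $\theta$ and keys $z_1,\dots,z_m$.

Let $\mathcal F=\{f^g:g\in[N]^m\}$, where $f^g$ is the optimal Q-function when the keys are $g$. Since $N\le128K$, the bounds on $H$ and $|\mathcal F|$ hold.

*Structure.* The transitions are common to all keys, and costs are terminal. For $h<H$, the optimal backup of $f^g_{h+1}$ is therefore $f^g_h$, and $\mathcal E_h=0$. At step $H$ the backup is $f_H^z$. This proves closure.

Now consider a copy with $g_i\ne z_i$ and a roll-in that selects leaf $\ell$ there.

- If $\ell=g_i$, the greedy policy tries the door, where it predicts cost $0$ and the true mean is $1/J$. It passes at every panel, because lever $g_i$ is jammed.
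- If $\ell\ne g_i$, it does not try the door, and it predicts the door's cost correctly. It pulls lever $g_i$, where it predicts $0$ and pays $1$. It passes at all other panels.

In both cases the expected error within the copy is $-\theta/(2J)$. Copies with $g_i=z_i$ have no error. Hence
$$\mathcal E_H(f^g,\pi)=-\frac{\theta}{2Jm}\,\#\{i:g_i\ne z_i\}\qquad\text{for every }\pi,$$
and this matrix has rank one.

*Regret.* Draw the keys independently and uniformly. The regret is the sum of the contributions of the copies. We may assume that the learner draws a deterministic policy before each episode, which specifies a leaf in every copy.

Its play in copy $i$ defines a learner for a single jammed instance with parameter $\theta/m$. That learner selects the leaf specified for copy $i$ and treats a door or panel outcome as an episode in copy $i$. After a dead outcome, it simulates an episode conditioned on not reaching a door or panel of copy $i$. This simulation does not require $z_i$.

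Since $NJ\ge64K\theta/m$, Lemma 5.1 bounds the total expected regret below by
$$\frac m{24}\min\Big\{N,\frac{K\theta}{mJ}\Big\}\ge\frac{\sqrt{(A-1)mK\theta}}{24\cdot128}.\qquad\blacksquare$$

The tie-breaking rule is inessential. Add an arbitrarily small amount to the cost of passing, and subtract it from the mean cost of not trying a door. The preferences used above become strict, and the errors do not change.

## C Proofs for R-AVE

We show inductively that $Q^\star$ is never deleted. While it survives, $U\ge V^\star$, so every policy satisfies $0\le V^\star-V^\pi\le\Delta(\pi)\le U$.

### C.1 Preliminary Lemmas

**Lemma C.1.** Let $\eta$ be dyadic. If $\mathrm{Test}(\pi,\eta)$ reports $\epsilon$, then $\epsilon\le\Delta(\pi)\le6\epsilon$. If it passes, then $\Delta(\pi)\le3\eta$. Its regret is at most $60U\lambda/\max\{\eta,\Delta(\pi)/6\}$.

*Proof.* The return has second moment at most $U$. By (3), the estimation error at level $\epsilon\le U$ is at most $\epsilon$. So a report implies $\Delta\ge\epsilon$, and no report implies $\Delta\le3\epsilon$.

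At the first level, $\Delta\le U<2\epsilon$. Every level that is entered thus has $\Delta\le6\epsilon$, and its regret is at most $30U\lambda/\epsilon$. Summing this geometric series gives the regret bound. If there are no levels, then $\Delta\le U<\eta$. $\blacksquare$

We maintain the following invariant on entry to Step 2. The hypothesis $f$ was in $\mathcal G$ at the start of the epoch, the policy $\pi$ agrees with $\pi^f$ from step $h_0$ on, and
$$\epsilon\le\Delta(\pi)\le6\epsilon,\qquad W_{h_0}(f,\pi)\ge U-\epsilon/2.\tag{6}$$
It holds after Step 1, because $W_1(f,\pi)=U$.

**Lemma C.2.** Step 2 selects $h$ with $\mathcal E_h(f,\pi)\ge\epsilon/(4H)$. It keeps $Q^\star$, and every survivor has $W_h(g,\pi)\ge U-8\epsilon$.

*Proof.* We first show that, for all $t$ and $g$,
$$|\hat W_t(g)-\min\{W_t(g,\pi),U\}|\le\epsilon/(16H).\tag{7}$$
The underlying statistic lies in $[0,2]$. If its mean is at most $3U$, then (3) bounds the error by $\sqrt{6U\iota/n}+2\iota/n\le\epsilon/(16H)$. If its mean exceeds $3U$, then (4) shows that the empirical mean is at least $U$, and the left side of (7) is zero.

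By (6), the sequence $\min\{W_t(f,\pi),U\}$ is at least $U-\epsilon/2$ at $t=h_0$. At $t=H+1$ it equals $V^\pi\le U-\epsilon$. So it drops by at least $\epsilon/(2H)$ at some step. By (7), it drops by at least $\epsilon/(4H)$ at the selected step. Truncation at $U$ is monotone and 1-Lipschitz, so
$$\mathcal E_h(f,\pi)=W_h(f,\pi)-W_{h+1}(f,\pi)\ge\epsilon/(4H).$$

Finally, $W_h(Q^\star,\pi)\ge V^\pi\ge U-6\epsilon$. Both remaining claims now follow from (7). $\blacksquare$

A report in Step 4 has $\epsilon'\ge16\epsilon$, so $W_h(g,\pi\circ_hg)=W_h(g,\pi)\ge U-\epsilon'/2$. Together with Lemma C.1, this shows that the invariant is preserved.

**Lemma C.3.** The distribution $q_p$ of Step 3 satisfies (1) with $s=41AU$.

*Proof.* We have $0\le w_i\le A/\rho$. Since $\rho\le1/2$, grouping hypotheses by their action at $x^i$ gives $\mathbb E_{g\sim p_i}w_i(g)\le2AR^i$.

Compare the unnormalized weight of $Q^\star$ with the total weight. Using $u/2\le\log(1+u)\le u$ on $[0,1]$, we get
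$$\frac\rho{2A}\sum_iw_i(Q^\star)\le\log|\mathcal F|+2\rho\sum_iR^i.$$
Our choice of $n$ gives $\iota/(\rho n)\le U$, and (4) gives $\sum_iR^i\le3Un$. Hence $\sum_iw_i(Q^\star)\le14AUn$. By convexity of $u\mapsto1/u$ and (5),
$$\mathbb E_\pi\left[\frac{V_h^\pi(x_h)}{q_p(\pi_h^\star(x_h)\mid x_h)}\right]\le\frac1n\sum_i\mathbb E_{i-1}w_i(Q^\star)\le29AU.$$

The function $V_h^\star-V_h^\pi$ is nonnegative, and its mean under $\pi$ is at most $V^\star-V^\pi\le6\epsilon$. Since $q_p\ge\rho/A$, replacing $V_h^\pi$ by $V_h^\star$ adds at most $6\epsilon A/\rho=12AU$. $\blacksquare$

**Lemma C.4.** One pass through Steps 2–5 at level $\epsilon$, whether completed or abandoned, has regret $O(dH^2A\iota\lambda^2U/\epsilon)$.

*Proof.* Steps 2 and 3 cost at most $12n\epsilon$. By Lemma C.1, each screening level costs at most $(2\lambda\eta/\epsilon)(60U\lambda/\eta)$. So Step 4 costs at most $120\lambda^3U/\epsilon$.

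Suppose Step 5 is reached. Then all tests passed, so $p\{g:\Delta(\pi\circ_hg)>3\eta\}\le\epsilon/\eta$ at each screening level. Any gap above $48\epsilon$ lies in $(3\eta,6\eta]$ for one of these levels. Therefore
$$\mathbb E_{g\sim p}\Delta(\pi\circ_hg)\le48\epsilon+6\lambda\epsilon.$$
The uniform action adds at most $\rho V^\star\le\epsilon/2$ per episode. Step 5 thus costs $O(n\lambda\epsilon)$. Substituting $n$ and using $\lambda\le\iota$ proves the claim. $\blacksquare$

### C.2 Proof of Theorem 6.1

*Number of epochs.* In Step 5, the action at step $h$ has conditional law $q_p\ge\mu:=\rho/A$, and $4\iota/(\mu^2n)\le41AU$. By Lemmas 4.1 and C.3, $Q^\star$ survives, which completes the induction. Every survivor has
$$|\mathcal E_h(g,\pi)|\le6\sqrt{41AU\iota/n}\le\frac{\epsilon}{5H\sqrt d}.$$

Label each completed epoch by its final $(\pi,f,h,\epsilon)$. Its $f$ survived all earlier epochs, and $\mathcal E_h(f,\pi)>\epsilon/(5H)$ by Lemma C.2. Also $\epsilon\ge\eta_0\ge1/K$. Definition 3.1 allows at most $d$ completed epochs for each pair $(h,\epsilon)$. So there are at most $dH\lambda+1$ epochs.

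*Regret of an epoch.* Let $f$ be the hypothesis chosen in Step 1, and put $\epsilon_0=\max\{\eta_0,\Delta(\pi^f)/6\}$. The first pass has level at least $\epsilon_0$, and the level grows by a factor of at least 16 between passes. By Lemmas C.1 and C.4, the epoch costs $O(dH^2A\iota\lambda^2U/\epsilon_0)$, apart from a final commitment.

If $U\ge2V^\star$, then $\Delta(\pi^f)\ge U/2$, so $U/\epsilon_0\le12$. Otherwise $U/\epsilon_0\le U/\eta_0\le\sqrt{2KV^\star/\Gamma}$. Summing over epochs gives $O(\Gamma+\sqrt{\Gamma KV^\star})$.

*Commitment.* If the test in Step 1 passes, then
$$U-V^\star\le\Delta(\pi^f)\le3\eta_0\le6\sqrt{\Gamma U/K}+6\Gamma/K.$$
This implies $U\le2V^\star+48\Gamma/K$. The remaining regret is at most $3K\eta_0=O(\sqrt{\Gamma KV^\star}+\Gamma)$.

Finally, the regret never exceeds $KV^\star$, and $\min\{\Gamma,KV^\star\}\le\sqrt{\Gamma KV^\star}$. This removes the additive term. $\blacksquare$

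## D Proof of Theorem 7.1

**Upper bounds.** Run O-DISCO with $\delta=1/K$ for $\min\{n,K\}$ episodes, and then play $\bar\pi$.

For losses, (2) bounds the expected regret by $n+K\sqrt{\Lambda v/n}+K\Lambda/n+1$. Take $n=\lceil(K^2\Lambda v)^{1/3}+\sqrt{K\Lambda}\rceil$.

For returns, every episode has regret at most $v$, and $\min\{v,\Lambda/n\}\le\sqrt{\Lambda v/n}$. The expected regret is therefore at most $nv+2K\sqrt{\Lambda v/n}+1$. Take $n=\lceil(K^2\Lambda/v)^{1/3}\rceil$.

**The class for the lower bounds.** Use the unjammed instances with $A=2$, so that $N=J$. For $g,i\in\{0,\dots,J\}$, let $M_{g,i}$ be $M_g$ modified so that both actions cost $1$ at panels $1,\dots,i$. Let $f^{g,i}$ be its tuple of optimal cost-to-go laws, and let $\mathcal F$ consist of these tuples.

All the laws are Bernoulli. For $h<H$, the mean of $f_h^{g,i}(x,a)$ is
$$1-\theta+\frac\theta2\Big(b+\gamma\,\mathbb 1\{\text{leaf }g\text{ cannot be reached from }(x,a)\}+\frac iJ\Big),$$
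where leaf $0$ is never reachable.

**Completeness.** Let the true MDP be $M_z$, and fix a deterministic policy $\pi$.

- The backup at step $H$ is $f_H^{z,0}$.
- The backup of $f_H^{g,i}$ is $f_{H-1}^{g',i'}$. Here $i'$ counts the panels at which $\pi$ pays $1$ in $M_{g,i}$. We have $g'=g$ if $\pi$ tries door $g$, and $g'=0$ otherwise.
- For $h<H-1$, the backup of $f_{h+1}^{g,i}$ is $f_h^{g,i}$ if $\pi$ continues toward leaf $g$ at step $h+1$, and $f_h^{0,i}$ otherwise.

**Dimension.** We have $\psi_h=0$ for $h<H$, and $\psi_H(f^{z,0},\cdot)=0$. Every other $f^{g,i}$ gets a deterministic panel cost wrong: the cost of passing at panel $1$ if $i\ge1$, and the cost of lever $z$ otherwise.

Distinct point masses have $D_\triangle=2$. The panels therefore contribute some $\alpha\ge\theta/(2J)$ to $\psi_H(f^{g,i},\pi)$, and $\alpha$ does not depend on $\pi$. The doors contribute at most
$$\frac\theta4\Big(\frac{\gamma^2}{2b+\gamma}+\frac{\gamma^2}{2-2b-\gamma}\Big)\le\frac\theta2\cdot\frac{\gamma^2}{b+\gamma}=\frac\theta{2J}.$$
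Thus $\psi_H(f^{g,i},\pi)\in[\alpha,2\alpha]$ for every $\pi$. The $j$-th term of an eluder sequence requires $2\alpha>(j-1)\alpha$, so $\mathrm{DE}_{1,v}\le2$. Replacing the terminal cost $c$ by the reward $1-c$ preserves completeness and this bound.

**Parameters.** In each case below, choose a power of two $J\in[64G,128G)$.

For losses, take $\theta=1$, $b=2v$ and $G=\max\{K^{2/3}v^{1/3},\sqrt K\}$. The optimal cost is $v$, and
$$K\gamma\ge\max\{K\sqrt{v/J},\,K/J\}\ge G/128.$$

For returns, take $b=1/2$, $\theta=4v/3$ and $G=(K\theta)^{2/3}$. The optimal return is $\theta(1-b/2)=v$, and
$$K\theta\gamma\ge K\theta/\sqrt{2J}\ge G/16.$$

In both cases $NJ\ge64K\theta$ and $J=O(K)$. Lemma 5.1 gives expected regret $\Omega(G)$. $\blacksquare$
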